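\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\textsc{Reg}}
\newcommand{\Rel}{\textsc{Rel}}
\newcommand{\eps}{\varepsilon}

\title{Adversarial Contextual Bandits from Approximate Optimal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adversarial contextual bandit algorithm of Syrgkanis, Luo, Krishnamurthy and Schapire asks its oracle only for a number, the cost of the best policy. It works equally well for i.i.d.\ contexts and for a context sequence known in advance. We ask what remains possible when this number is correct only up to a factor $\beta$, and find that the two settings have opposite answers. With i.i.d.\ contexts, $K$ actions, $N$ policies and $T$ rounds, we give a polynomial-time algorithm whose expected cost is at most $\beta$ times that of the best policy plus $\tilde O(T^{2/3}(\beta K\log N)^{1/3})$. At ratio $(1+\eps)\beta$ the additive term falls to $\tilde O(\sqrt{\beta KT\log N/\eps})$. No ratio below $\beta$ is achievable, and the square-root term is needed at every ratio. With a known context sequence, even an oracle that returns $(1+\eps)$-optimal policies can leave an efficient learner with cost $\Omega(T)$ while the best policy has cost zero.
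\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly sees a context, takes one of $K$ actions, and learns the cost of that action alone. It is judged against the best of $N$ policies. Exp4~\cite{exp4} has regret $O(\sqrt{KT\log N})$ for adversarial costs, but it enumerates the policies. Oracle-based algorithms avoid this by handing offline optimization problems to a subroutine.

Rakhlin and Sridharan~\cite{bistro} observed that the subroutine need only report the optimal \emph{value}. With such an oracle, Syrgkanis et al.~\cite{slks} obtained regret $O((KT)^{2/3}(\log N)^{1/3})$, both for i.i.d.\ contexts and in the transductive setting, where the context sequence is known. For i.i.d.\ contexts, later work improved the dependence on $K$~\cite{bhss}, removed the need to sample contexts~\cite{buzaglo}, and reached regret $\tilde O(\sqrt{KT\log N})$~\cite{bh}.

For most interesting policy classes the optimal value is NP-hard to compute, and one can only hope to estimate it within a factor $\beta$. The error of such an estimate grows with the size of the instance, while the algorithms above depend on the effect of a single example. Rakhlin and Sridharan allow an additive error $\delta$ at a price of $O(T\delta)$, which is vacuous here. They also treat approximations obtained by optimizing exactly over a larger set, with regret governed by that set's Rademacher average. General reductions from approximation algorithms to online learning~\cite{kkl,garber,hhll} need solutions rather than values, and their regret grows with a dimension that here is at least the number of possible contexts. Reductions from learning to refutation and to other weak oracles~\cite{vadhan,kl,dg} assume that the labels are i.i.d.\ too.

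We show that for i.i.d.\ contexts and adversarial costs, \emph{any} $\beta$-approximation of the value suffices. Let $C^*$ be the cost of the best policy. The table gives the additive term $R$ in a guarantee $\E[\text{cost}]\le r\,\E[C^*]+R$ for learners making polynomially many oracle calls. Here $K$, $r$ and $\beta>1$ are constants.

\begin{center}
\begin{tabular}{llll}
\hline
Contexts & Ratio & Additive term & \\ \hline
i.i.d. & $r<\beta$ & $\Omega(T)$ & Theorem~\ref{thm:ratio}\\
i.i.d. & $r=\beta$ & $\tilde O(T^{2/3}(\log N)^{1/3})$ & Theorem~\ref{thm:main}\\
i.i.d. & $r>\beta$ & $\tilde\Theta(\sqrt{T\log N})$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
known sequence & any $r$ & $\Omega(T)$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{center}

The lower bounds hold for classes with $\log N\le T^c$, for any fixed $c>0$. To our knowledge, no sublinear additive term was known for adversarial costs, unrestricted context spaces and a general $\beta$-approximation oracle, even with full feedback and an oracle that returns policies. Appendix~\ref{app:rewards} gives the corresponding algorithm for rewards.

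Our algorithm follows~\cite{bistro,slks} in calling the oracle on past data together with random, hallucinated examples. It departs from them in two ways. First, it deletes hallucinated examples only at contexts where the oracle undervalues them. The gain from these deletions pays for the oracle's bad advice. Second, it keeps only a small stock of hallucinated examples, since any that survive are charged at rate $\beta$. Whatever it deletes is periodically restocked as a \emph{new, separate} oracle instance. Adding it to an existing instance could change the reported value unpredictably. Section~\ref{sec:alg} analyzes the algorithm, Section~\ref{sec:eff} implements it, and Section~\ref{sec:lower} proves the lower bounds.

Several ingredients are borrowed. The discretized cost estimator is from~\cite{slks}. Poisson hallucinations appear in~\cite{hhsy}. Context-dependent noise scales, evaluated by replaying stored draws, appear in~\cite{bh}. Answering an infeasible prediction by changing the predictor's input is in the spirit of~\cite{co}, and our restocking rule is the base-stock rule of inventory control.

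\section{Model and Preliminaries}

\paragraph{Basic notation.} We assume $K,N,T\ge2$. We write $[K]=\{1,\dots,K\}$, $\mathbf e_a$ for a standard basis vector, and $+$ for the union of multisets. All functions are measurable.

\paragraph{Contextual online learning.} A class $\Pi$ contains at most $N$ policies $\pi:\X\to[K]$. Before play, the adversary fixes cost functions $c_t:\X\times[K]\to[0,1]$. In round $t$ the learner sees $x_t$, draws an action $\hat y_t$, and observes $c_t(x_t,\hat y_t)$. In the \emph{i.i.d.\ setting} the $x_t$ are independent draws from a distribution $D$ that the learner can sample. In the \emph{transductive setting} $x_1,\dots,x_T$ is given in advance. The $r$-regret is
\[
\Reg_r=\E\sum_{t=1}^T c_t(x_t,\hat y_t)-r\,\E[C^*],
\qquad C^*=\min_{\pi\in\Pi}\sum_{t=1}^T c_t(x_t,\pi(x_t)).
\]

\paragraph{Approximate value oracle.} An instance is a finite multiset $S$ of examples $(x,w)\in\X\times\mathbb R_{\ge0}^K$. Put $S(\pi)=\sum_{(x,w)\in S}w(\pi(x))$ and $\OPT(S)=\min_{\pi\in\Pi}S(\pi)$. A \emph{$\beta$-approximate value oracle} is any fixed function $V$ with
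\begin{equation}\label{eq:oracle}
\OPT(S)\le V(S)\le\beta\,\OPT(S)\qquad\text{for all }S.
\end{equation}
It need not be monotone, concave or Lipschitz. The learner knows $N$ and $\beta$, and accesses $\Pi$ only through the oracle.

\subsection{Relaxation based algorithms}

A relaxation~\cite{bistro,slks} is a potential that accounts for the learner's cost in each step and is comparable to $C^*$ at the end. We reverse the customary sign, so our potential grows by at least the learner's cost, and ends at little more than $\beta C^*$. We verify these properties directly and use no result from earlier work on relaxations.

\section{An Algorithm for Approximate Values}\label{sec:alg}

The parameters are a power of two $L\ge4K$ and an integer $B\ge1$. Let
\[
\mathcal L=\{1,2,4,\dots,L\},\qquad \Lambda=|\mathcal L|,\qquad
\gamma=\frac{2K}{L},\qquad \lambda_\ell=\frac1\ell+\frac1L .
\]
Two further quantities only control numerical precision:
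\[
U=\beta L(T+4BK+3),\qquad M=\lceil 6K^2\Lambda UT\rceil .
\]
An \emph{atom} $z=(x,a,\ell)\in\X\times[K]\times\mathcal L$ stands for the example $(x,\ell\mathbf e_a)$. All our oracle calls are on multisets of atoms.

The state of the algorithm is a list of \emph{bins}. Bin $b$ holds a multiset $H_b$ of recorded atoms and a nonnegative integer $n_b(z)$ of \emph{tokens} for every atom $z$. A \emph{playout} $\rho_b$ of the bin is a Poisson process on atoms with intensity
\[
\nu_b(dx,a,\ell)=\frac{\lambda_\ell}{M}\,n_b(x,a,\ell)\,D(dx).
\]
Our relaxation is
\[
\Rel=\sum_b\E_{\rho_b}V(H_b+\rho_b).
\]
The rates $\lambda_\ell$ are chosen so that a new bin has large value however its tokens are divided among the weights $\ell$. The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:fresh}
Suppose $\sum_\ell n_b(x,a,\ell)=m(x)$ for all $x$ and $a$. Then $\E\,\OPT(\rho_b)\ge \E_{x\sim D}[m(x)]/M-L\ln N$.
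\end{lemma}

We next define the decision rule at a single context. Its input is a table of arbitrary real numbers $d(a,\ell)$, which will estimate the marginal values of atoms. Put
\[
u_a=\max\{d(a,\ell)/\ell:\ \ell\in\mathcal L,\ d(a,\ell)\ge1\},
\]
with $u_a=0$ if the set is empty. The rule outputs a flag $\sigma$, weights $\ell_a\in\mathcal L$, and a vector $v\ge0$ with $\sum_av_a=1-\gamma$.
\begin{itemize}
\item If $\sum_au_a\ge1-\gamma$, set $\sigma=0$ and scale $u$ down to obtain $v$. Let $\ell_a$ attain the maximum defining $u_a$, with $\ell_a=L$ if $u_a=0$.
\item Otherwise set $\sigma=1$ and raise all coordinates of $u$ equally to obtain $v$. Let $\ell_a$ be the smallest $\ell\in\mathcal L$ with $\ell v_a\ge1$, or $L$ if there is none.
\end{itemize}
In both cases put $q_a=v_a/(1-\gamma)$ and $s_a=\min\{v_a,1/\ell_a\}$. The learner will play $q$. If the costs are $c$, it will record the atom of action $a$ with overall probability $s_ac_a$.

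\begin{lemma}\label{lem:rule}
Write $d_a=d(a,\ell_a)$. For every table $d$ and every $c\in[0,1]^K$,
\[
\sum_a v_ac_a-\sum_a s_ac_ad_a+\sigma\Big(\sum_a\lambda_{\ell_a}d_a-1\Big)\le0 .
\]
\end{lemma}

\begin{proof}
Let $\sigma=0$. If $u_a=0$ then $v_a=s_a=0$. Otherwise $d_a\ge1$ and $d_a/\ell_a=u_a\ge v_a$, so $s_ad_a\ge v_a$. This proves the first case.

Let $\sigma=1$. The definition of $u_a$ and $u_a\le v_a$ give $d_a\le\max\{1,\ell_av_a\}$. Also $\lambda_{\ell_a}-s_ac_a\ge0$. We bound
\[
\tau_a=v_ac_a+(\lambda_{\ell_a}-s_ac_a)d_a .
\]
If $\ell_av_a\ge1$, then $s_a=1/\ell_a$, and $\ell_av_a\le2$ by minimality of $\ell_a$. Hence $\tau_a\le\lambda_{\ell_a}\ell_av_a\le v_a+2/L$. If $\ell_av_a<1$, then $\ell_a=L$ and $s_a=v_a$, so $\tau_a\le\lambda_L=2/L$. Therefore $\sum_a\tau_a\le1-\gamma+2K/L=1$.
\end{proof}

Algorithm~\ref{alg:main} interleaves the $T$ rounds with many small internal steps that spend tokens. It is written as if it updated every context at once. Section~\ref{sec:eff} shows how to do this implicitly.

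\begin{algorithm}[ht]
\caption{Random playout with restocking}\label{alg:main}
\begin{algorithmic}
\STATE Open one bin, with no recorded atoms and $BM$ tokens of every atom.
\WHILE{fewer than $T$ rounds have been played}
\STATE For each atom $z$, let $b(z)$ be the oldest bin holding a token of $z$.
\STATE Draw $M^2$ fresh playouts of each bin. Let $\hat\delta(z)$ be the average of $V(H_b+\rho_b+z)-V(H_b+\rho_b)$ over the playouts of $b=b(z)$.
\STATE At each context $x$, apply the decision rule to $d(a,\ell)=\hat\delta(x,a,\ell)$. This defines $\sigma,q,v,s$ and atoms $z_a=(x,a,\ell_a)$ as functions of $x$.
\IF{a fresh coin with heads probability $1/(M+1)$ lands heads}
\STATE \emph{Play.} Receive $x_t$ and play $a=\hat y_t\sim q$. With probability $c_t(x_t,a)s_a/q_a$, add $z_a$ to $H_{b(z_a)}$.
\ELSE
\STATE \emph{Spend.} For each $x$ with $\sigma(x)=1$ and each $a$, remove one token of $z_a$ from bin $b(z_a)$.
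\STATE \emph{Restock.} After every $BM$-th spending step, open a new bin with no recorded atoms, holding exactly the tokens removed since the previous bin was opened.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

After each restocking $\sum_bn_b\equiv BM$, and a spending step removes at most one token of each atom. So $b(z)$ always exists. The recording probability is at most one because $s_a\le v_a\le q_a$.

\begin{theorem}\label{thm:main}
In the i.i.d.\ setting, with any $\beta$-approximate value oracle, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
(1-\gamma)\,\E\sum_{t=1}^Tc_t(x_t,\hat y_t)\le\beta\,\E[C^*]+\beta B(\Lambda+2)+\Big(\frac TB+1\Big)L\ln N+1 .
\end{equation}
Suitable choices of $L$ and $B$ give either of the following, for any $\eps\in(0,1]$:
\[
\Reg_{\beta}=O\Big(T^{2/3}(\beta K\ln N\ln T)^{1/3}\Big),\qquad
\Reg_{(1+\eps)\beta}=O\bigg(\sqrt{\frac{\beta KT\ln N\,\ln(K/\eps)}{\eps}}\bigg).
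\]
\end{theorem}

\begin{proof}
For the analysis, restock once more after round $T$. Let $W$ be a counter that starts at zero and increases by $\E_{x\sim D}[\sigma(x)]/M$ in each spending step.

\paragraph{Final condition.} At the end $\sum_bn_b\equiv BM$. So for every policy, the playouts of all bins together have expected cost $B\sum_\ell\ell\lambda_\ell\le B(\Lambda+2)$. Let $\pi^*$ attain $C^*$. Applying the upper bound in~\eqref{eq:oracle} to each bin gives
\[
\Rel_{\rm end}\le\beta\sum_bH_b(\pi^*)+\beta B(\Lambda+2).
\]
Condition on $x_1,\dots,x_T$, which fixes $\pi^*$. The expected cost recorded for action $a$ in round $t$, given the earlier steps, is $\ell_as_ac_t(x_t,a)\le c_t(x_t,a)$. Hence
\begin{equation}\label{eq:end}
\E\,\Rel_{\rm end}\le\beta\,\E[C^*]+\beta B(\Lambda+2).
\end{equation}

\paragraph{Step condition.} Consider one pass through the loop, excluding any restocking, and define
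\[
Y=(1-\gamma)\cdot(\text{cost paid})-(\text{change in }\Rel)-(\text{change in }W).
\]
Condition on the past and on this pass's playouts. The true marginal value of an atom is
\[
\delta(z)=\E_{\rho_b}\big[V(H_b+\rho_b+z)-V(H_b+\rho_b)\big],\qquad b=b(z).
\]
Let $t$ be the next round and write $c_a=c_t(x,a)$. In a playing step, recording $z_a$ changes $\Rel$ by exactly $\delta(z_a)$. So $Y$ has mean
\[
\E_{x\sim D}\sum_a\big(v_ac_a-s_ac_a\delta(z_a)\big).
\]

In a spending step each intensity $\nu_b$ decreases by a measure $\kappa_b$. Writing $|\cdot|$ for total mass, we have $|\nu_b|\le4BK$ and $\sum_b|\kappa_b|\le2K/M$. By Lemma~\ref{lem:taylor} in Appendix~\ref{app:lemmas}, $\Rel$ decreases by $\sum_b\int\delta\,d\kappa_b$, up to an error of $U(2K/M)^2$. So
\[
Y\le\frac1M\,\E_{x\sim D}\Big[\sigma\Big(\sum_a\lambda_{\ell_a}\delta(z_a)-1\Big)\Big]+\frac{4K^2U}{M^2}.
\]
Spending is $M$ times as likely as playing. Therefore
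\[
(M+1)\,\E[Y]\le\E_{x\sim D}\Big[\sum_av_ac_a-\sum_as_ac_a\delta(z_a)+\sigma\Big(\sum_a\lambda_{\ell_a}\delta(z_a)-1\Big)\Big]+\frac{4K^2U}{M}.
\]

With $\hat\delta$ in place of $\delta$, the bracket is nonpositive by Lemma~\ref{lem:rule}. Each $\delta(z_a)$ has a coefficient of absolute value at most $2$. So the bracket is at most $2\sum_{a,\ell}|\hat\delta(x,a,\ell)-\delta(x,a,\ell)|$.

Now average over the playouts. On $j$ atoms, $V$ lies in $[0,\beta Lj]$. A bin has at most $T$ recorded atoms, and the size of its playout is Poisson with mean at most $4BK$. Each difference averaged in $\hat\delta(z)$ thus has second moment at most $U^2$. The bin $b(z)$ is fixed before the playouts are drawn, so $\E|\hat\delta(z)-\delta(z)|\le U/M$ for each $z$. We conclude that
\begin{equation}\label{eq:step}
\E[Y\mid\text{past}]\le\frac{2K\Lambda U+4K^2U}{M(M+1)}\le\frac1{T(M+1)} .
\end{equation}

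\paragraph{Restocking condition.} At each context, a spending step removes either no tokens or one token for every action. So Lemma~\ref{lem:fresh} applies to each new bin. By the lower bound in~\eqref{eq:oracle}, opening the bin raises $\Rel$ by at least the growth of $W$ since the previous bin was opened, minus $L\ln N$.

\paragraph{Regret bound.} The expected number of passes is $T(M+1)$ and the variables $Y$ are uniformly bounded. So~\eqref{eq:step} gives $\E\sum Y\le1$. The expected number of spending steps is $TM$, so the expected number of restockings is at most $T/B+1$. Initially $\Rel\ge0$. Summing all changes in $\Rel$, the terms involving $W$ cancel and we get
\[
(1-\gamma)\,\E\sum_tc_t(x_t,\hat y_t)\le\E\,\Rel_{\rm end}+(T/B+1)L\ln N+1 .
\]
Together with~\eqref{eq:end}, this is~\eqref{eq:main}.

Let $G=\sqrt{\beta\Lambda TL\ln N}$ and $B=\lceil G/(\beta\Lambda)\rceil$. A regret bound of $G$ is trivial unless $G\le T$. In that case $\beta\Lambda L\ln N\le G$, and the last three terms of~\eqref{eq:main} are $O(G)$.

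For ratio $\beta$, this gives $\Reg_\beta\le2KT/L+O(G)$. We may assume $\beta K\ln N\ln T\le T$. Take the least power of two $L\ge4(K^2T/(\beta\ln N\ln T))^{1/3}$, which is at least $4K$. For ratio $(1+\eps)\beta$, take the least power of two $L\ge4K/\eps$ and use $1/(1-\gamma)\le1+\eps$.
\end{proof}

Beyond $V\ge0$, the inequality $V\ge\OPT$ was used only for new bins. The theorem therefore also covers improper approximation algorithms. If $V(S)\le\beta\,\OPT(S)$ is the cost of a policy from some larger finite class, the same bounds hold with $N$ the size of that class.

\section{Computational Efficiency}\label{sec:eff}

The functions $n_b$ are never tabulated. We store the playouts, the recorded atoms and the coin of every pass, and recover the tokens at a context when they are needed.

\begin{lemma}
Algorithm~\ref{alg:main} can be implemented with expected time, oracle calls and samples from $D$ polynomial in $T,L,B$ and $\beta$.
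\end{lemma}

\begin{proof}
Fix a context $x$ and a pass $j$. Start from the initial tokens at $x$ and replay passes $1,\dots,j$. In each pass, the current tokens at $x$ determine the bins $b(x,a,\ell)$. The stored playouts then give $\hat\delta(x,\cdot,\cdot)$ in $2K\Lambda M^2$ oracle calls, and this determines the decision and the token update at $x$. Since $V$ is a fixed function, all replays are consistent. A replay never needs the tokens at any other context, so there is no recursion. It uses $O(jK\Lambda M^2)$ calls.

To draw a playout of bin $b$, first draw a Poisson process of intensity $B\lambda_\ell D(dx)$, which has at most $4BK$ points in expectation. Keep each point $z$ with probability $n_b(z)/(BM)$, computed by replaying the earlier passes. There are at most $j$ bins in pass $j$, so its expected work is polynomial in $j$ and the parameters. The number of passes is a sum of $T$ geometric variables of mean $M+1$, independent of the sizes of these Poisson processes. Its moments of any fixed order are polynomially bounded.
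\end{proof}

Whenever the bounds of Theorem~\ref{thm:main} are nontrivial, $L$, $B$ and $\beta$ are $O(T)$. Stopping the computation at $T$ times its expected budget, and then playing arbitrarily, gives a worst-case polynomial bound and adds at most $1$ to the regret.

For example, let $K=2$ and let $\Pi$ be the halfspaces over $\{0,1\}^m$, so that $\ln N=O(m^2)$. After subtracting its smaller cost, each example is a weighted linear constraint on $m+1$ parameters. While the constraints of positive weight are infeasible, find a minimal infeasible subset and lower its weights equally until one vanishes. Each such subset has at most $m+2$ members by Helly's theorem, and every halfspace violates one of them. So any halfspace satisfying the surviving constraints is $(m+2)$-approximate (cf.~\cite{ak}). Theorem~\ref{thm:main} turns this into a polynomial-time bandit algorithm with ratio $m+2$, for adversarial costs and any sampleable context distribution.

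\section{Lower Bounds}\label{sec:lower}

In this section $K=2$, and the learner may be randomized and makes at most $Q$ oracle calls. We give it two advantages. It observes both costs in each round, and the oracle returns the full table of an approximately optimal policy in $\Pi$. The cost of that policy is an approximate value in the sense of~\eqref{eq:oracle}.

Lower bounds for exact oracles appear in~\cite{hk,ahr,wu}. In the transductive setting such bounds must be sublinear when $\log N=o(T)$, by~\cite{slks}. The next theorem gives a linear bound. Its use of secret keys that unlock only the past is reminiscent of~\cite{blum}.

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1]$ and integers $h\ge1$, $J\ge2$, and let $n=J^{h+1}$. Consider either
\begin{enumerate}
\item[(a)] the transductive setting with $T=n$ and $x_t=t$, or
\item[(b)] the i.i.d.\ setting with $T=n^2/J$ and $D$ uniform on $[n]$.
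\end{enumerate}
There is an $N$ with $\ln N=O(hJ\ln T\ln(QT))$ such that, for every learner, some class of at most $N$ policies, some $(1+\eps)$-approximate oracle and some costs with $C^*=0$ force expected cost at least $\frac14(\eps/6)^hn-1$.
\end{theorem}

Take $\eps$ and $h$ constant and $Q$ polynomial in $T$. In case (a) the cost is $\Omega(T)$ while $\ln N=\tilde O(T^{1/(h+1)})$. Since $h$ is arbitrary, no bound $\Reg_r\le\mathrm{poly}(\ln N)\,T^{1-c}$ is possible, for any $r$ and any $c>0$. In case (b) the cost is $\Omega(\sqrt{TJ})=\tilde\Omega(\sqrt{T\ln N})$.

\begin{proof}
We build a random instance. Averaging then yields a fixed one.

\paragraph{Costs.} Split $[n]$ recursively into $J$ equal intervals, to depth $h$. Call these intervals \emph{nodes}, and call the nodes of depth $h$ \emph{blocks}. Each block has $J$ points. Every non-root node $u$ gets a \emph{key} $S_u\subseteq u$, which contains each point independently with probability $p=\eps/6$. Put $A_{\rm root}=[n]$ and $A_u=S_u\cap A_{{\rm parent}(u)}$. A point is \emph{live} if it lies in $A_b$ for its block $b$. Draw independent uniform labels $y(x)\in\{1,2\}$. Let $\pi^*(x)=y(x)$ at live points and $\pi^*(x)=1$ elsewhere.

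Time is divided into equal phases, one for each block, from left to right. A phase has $J$ rounds in case (a) and $n$ rounds in case (b). In phase $b$, action $a$ costs $1$ at $x$ if $x\in A_b$ and $a\ne y(x)$, and costs $0$ otherwise. Thus $\pi^*$ has cost zero.

\paragraph{Policies.} Let $k=\lceil\ln(QT^2)\rceil$. For a block $b$, let $\mathcal R(b)$ consist of the right siblings of $b$ and of its ancestors. These are at most $hJ$ nodes, and they partition the points to the right of $b$. Let $\Pi_b$ contain every policy that
\begin{itemize}
\item agrees with $\pi^*$ to the left of $b$;
\item within $b$, plays $2$ only at points of $A_b$;
\item within each $u\in\mathcal R(b)$, plays $2$ at no more than $k$ points, all in $A_{{\rm parent}(u)}$.
\end{itemize}
The class $\Pi=\bigcup_b\Pi_b$ contains $\pi^*$ and has at most $N=J^h2^J(n+1)^{khJ}$ members.

\paragraph{Oracle.} Given an instance, let $w(x)$ be the total cost of action $1$ at $x$. Let $S_u^-$ be $S_u$ without its $k$ points of largest $w$, with ties broken by position. Say that $u$ \emph{fires} if
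\[
w(S_u^-)>\eps\,w(u\setminus S_u).
\]
The oracle walks down from the root. It always moves to the rightmost child that fires, or to the leftmost child if none does. On reaching a block $b$, it returns the lexicographically first optimal policy of $\bigcup_{b''\le b}\Pi_{b''}$.

We check that this is $(1+\eps)$-approximate on every instance. No node of $\mathcal R(b)$ fires. Let $\pi\in\Pi_{b'}$ with $b'>b$. We modify $\pi$ on each $u\in\mathcal R(b)$ to obtain a member of $\Pi_b$.

If $u$ lies to the right of $b'$, then $u\in\mathcal R(b')$, and we change nothing. Otherwise $u$ lies to the left of $b'$ or contains it. In both cases, $\pi$ plays $2$ within $u$ only at points of $A_u=S_u\cap A_{{\rm parent}(u)}$. Switch $\pi$ to action $1$ on $S_u^-$, which leaves at most $k$ such points. The cost rises by at most $w(S_u^-)\le\eps\,w(u\setminus S_u)$. Since $\pi$ plays $1$ on $u\setminus S_u$, this is at most $\eps$ times its cost on $u$. The modified policy lies in $\Pi_b$ and costs at most $1+\eps$ times as much as $\pi$.

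\paragraph{Unknown keys rarely fire.} Suppose $w$ is independent of $S_u$. Order the points of $u$ by decreasing $w$. Among the first $j$ points, let $Z_j$ be the number in $S_u$ minus $\eps$ times the number outside it. Since $pe+(1-p)e^{-\eps}\le1$, the sequence $e^{Z_j}$ is a supermartingale. So $\max_jZ_j\le k$ with probability at least $1-e^{-k}$. On that event, for every $\theta\ge0$,
\[
|\{x\in S_u^-:w(x)>\theta\}|\le\eps\,|\{x\in u\setminus S_u:w(x)>\theta\}| .
\]
Integrating over $\theta$ shows that $u$ does not fire.

\paragraph{Cost of the learner.} Consider a modified game in which, during phase $b$, the oracle treats all nodes entirely to the right of $b$ as not firing. Its walk then ends at or before $b$. The learner's view is thus determined by its coins, the contexts, the keys of the remaining nodes, the labels to the left of $b$, and the labels of points of $b$ already presented in this phase.

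In particular, each query is independent of the keys of nodes entirely to the right of $b$. There are at most $T$ non-root nodes. So the modified and true games coincide except with probability $QTe^{-k}\le1/T$, and their expected costs differ by at most $1$.

Each point is live with probability $p^h$. Independently, it appears during its own phase with probability at least $1/2$. In the modified game, its label at the first such appearance is independent of the learner's view and of the keys, so the learner errs with probability $1/2$. The expected cost in that game is at least $p^hn/4$.
\end{proof}

Finally, the ratio $\beta$ in Theorem~\ref{thm:main} cannot be lowered.

\begin{theorem}\label{thm:ratio}
Fix $1\le r<\beta$. In the i.i.d.\ setting, for every learner there are a class with $\ln N=O(\ln T\ln(QT))$, a $\beta$-approximate oracle and costs such that $\Reg_r=\Omega(T)$.
\end{theorem}

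\begin{proof}
Choose $\eta$ with $1/(2\beta)<\eta<1/(2r)$. Let $D$ be uniform on $[T^3]$, draw independent uniform labels $y(x)$, and let $c_t(x,a)=\mathbf 1\{a\ne y(x)\}$. Let $\pi^*$ differ from $y$ independently at each point with probability $\eta$. Let $\Pi_0$ contain the policies that differ from a constant policy at no more than $k$ points, and put $\Pi=\Pi_0\cup\{\pi^*\}$. The oracle returns the first optimal policy of $\Pi_0$ if it is $\beta$-approximate, and $\pi^*$ otherwise.

Consider the game whose oracle always answers from $\Pi_0$. Given $y$, its queries are independent of $\pi^*$. Fix a query. Let $m$ be the cost of taking the cheaper action everywhere, and let $g(x)$ be the gap between the two actions at $x$. Let $G$ be the sum of all but the $k$ largest gaps. Some policy of $\Pi_0$ costs at most $m+G/2$.

Order the points by decreasing gap. Given $y$, the policy $\pi^*$ takes the dearer action at each point independently with probability at least $\eta$, with ties resolved arbitrarily. By Hoeffding's inequality and a union bound, for a suitable $k=O(\ln(QT))$, it does so at $j/(2\beta)$ or more of the first $j$ points for all $j>k$, except with probability $1/(QT)$. Integrating over gap thresholds, $\pi^*$ then costs at least $m+G/(2\beta)$. So the answer from $\Pi_0$ is $\beta$-approximate.

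The two games therefore coincide except with probability $1/T$. Answers from $\Pi_0$ reveal nothing about unseen labels, and some context repeats with probability at most $1/T$. So the learner's expected cost is at least $T/2-O(1)$, while $r\,\E[C^*]\le r\eta T$. Averaging over the instance completes the proof.
\end{proof}

\section{Discussion}

With i.i.d.\ contexts, any approximation ratio for the offline optimal value carries over to adversarial costs and bandit feedback. With a known context sequence it does not, although the algorithm of~\cite{slks} treats the two settings alike. The algorithm shows where the difference lies. In the i.i.d.\ setting, a stock worth $B\ll T$ rounds covers every context that can arrive next, and what has been spent tells the learner what to restock.

We have not determined the best rate at ratio exactly $\beta>1$. Our bound is $\tilde O(T^{2/3})$, whereas exact oracles permit $\tilde O(\sqrt T)$~\cite{bh}. Our running time is also a large polynomial, and we sample from $D$. It is open whether $O(K)$ oracle calls per round suffice, and whether sampling can be avoided as in~\cite{buzaglo}.

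\begin{thebibliography}{99}\small
\bibitem{ak} E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science}, 1998.
\bibitem{ahr} I.~Attias, S.~Hanneke and A.~Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
\bibitem{exp4} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J.\ Computing}, 2002.
\bibitem{bh} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem{bhss} K.~Banihashem, M.~Hajiaghayi, S.~Shin and M.~Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. \emph{NeurIPS}, 2023.
\bibitem{blum} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J.\ Computing}, 1994.
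\bibitem{buzaglo} G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
\bibitem{co} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{dg} C.~Daskalakis and N.~Golowich. Is efficient PAC learning possible with an oracle that responds ``yes'' or ``no''? \emph{COLT}, 2024.
\bibitem{garber} D.~Garber. Efficient online linear optimization with approximation algorithms. \emph{NeurIPS}, 2017.
\bibitem{hhsy} N.~Haghtalab, Y.~Han, A.~Shetty and K.~Yang. Oracle-efficient online learning for smoothed adversaries. \emph{NeurIPS}, 2022.
\bibitem{hhll} E.~Hazan, W.~Hu, Y.~Li and Z.~Li. Online improper learning with an approximation oracle. \emph{NeurIPS}, 2018.
\bibitem{hk} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
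\bibitem{kkl} S.~Kakade, A.~Kalai and K.~Ligett. Playing games with approximation algorithms. \emph{SIAM J.\ Computing}, 2009.
\bibitem{kl} P.~Kothari and R.~Livni. Agnostic learning by refuting. arXiv:1709.03871; \emph{ITCS}, 2018.
\bibitem{bistro} A.~Rakhlin and K.~Sridharan. BISTRO: an efficient relaxation-based method for contextual bandits. \emph{ICML}, 2016.
\bibitem{slks} V.~Syrgkanis, H.~Luo, A.~Krishnamurthy and R.~Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. \emph{NeurIPS}, 2016.
\bibitem{vadhan} S.~Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem{wu} C.~Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
\end{thebibliography}

\appendix

\section{Supplementary Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
The inequality $1-e^{-y}\ge y/(1+y)$ gives $\lambda_\ell(1-e^{-\ell/L})\ge1/L$. By the Laplace transform of a Poisson process, every policy satisfies
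\[
\E\,e^{-\rho_b(\pi)/L}
=\exp\Big(-\E_{x\sim D}\sum_\ell\frac{n_b(x,\pi(x),\ell)}{M}\lambda_\ell(1-e^{-\ell/L})\Big)
\le\exp\Big(-\frac{\E_{x\sim D}[m(x)]}{ML}\Big).
\]
By Jensen's inequality, $\E\,\OPT(\rho_b)\ge-L\ln\sum_{\pi\in\Pi}\E\,e^{-\rho_b(\pi)/L}$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $H$ have at most $T$ atoms, and let $\kappa\le\nu$ be measures on atoms with $|\nu|\le4BK$. Let $\rho_s$ be Poisson with intensity $\nu-(1-s)\kappa$, and put $f(s)=\E V(H+\rho_s)$. Then
\[
\Big|f(1)-f(0)-\int\E\big[V(H+\rho_1+z)-V(H+\rho_1)\big]\,\kappa(dz)\Big|\le U|\kappa|^2 .
\]
\end{lemma}

\begin{proof}
For any $F$ that grows at most linearly in the number of atoms,
\[
\E F(\rho_s)=e^{-s|\kappa|}\sum_{j\ge0}\frac{s^j}{j!}\int\E F(\rho_0+z_1+\dots+z_j)\,\kappa(dz_1)\cdots\kappa(dz_j).
\]
Termwise differentiation gives $\frac{d}{ds}\E F(\rho_s)=\int\E[F(\rho_s+z)-F(\rho_s)]\,\kappa(dz)$. So the integral in the statement is $f'(1)$. A second application expresses $f''(s)$ as the integral against $\kappa\otimes\kappa$ of
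\[
\E\big[V(H+\rho_s+z+z')-V(H+\rho_s+z)-V(H+\rho_s+z')+V(H+\rho_s)\big].
\]
Each of the four values has expectation in $[0,U]$, so $|f''|\le2U|\kappa|^2$. Taylor's theorem at $s=1$ finishes the proof.
\end{proof}

\section{Rewards}\label{app:rewards}

Multiplicative guarantees do not transfer between costs and rewards, so maximization needs its own decision rule. Suppose the rewards $r_t$ lie in $[0,1]$, the best policy earns $R^*$, and
\[
\alpha\max_{\pi\in\Pi} S(\pi)\le V(S)\le\max_{\pi\in\Pi} S(\pi).
\]

\begin{theorem}
In the i.i.d.\ setting, a polynomial-time algorithm has expected reward at least $\alpha\,\E[R^*]-O(T^{2/3}(K\ln N\ln T)^{1/3})$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $\lambda_\ell=2/\ell-1/L$, with $\beta=1$ in the definition of $U$, and with the following rule. Put
\[
u_a=\min_{\ell\in\mathcal L}\frac{\max\{2,d(a,\ell)\}}{\ell}\ge\frac2L .
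\]
The vector $v$ will have sum $1+\gamma$. Set $q=v/(1+\gamma)$ and $s_a=1/\ell_a$.
\begin{itemize}
\item If $\sum_au_a\le1+\gamma$, set $\sigma=0$, choose $v\ge u$, and let $\ell_a$ attain $u_a$. Let $A=\emptyset$.
\item Otherwise set $\sigma=1$ and $v_a=2/L+\theta(u_a-2/L)$, where $\theta\in(0,1)$ fixes the sum. Let $\ell_a$ be the least weight with $\ell_av_a\ge2$, so that $\ell_av_a\le4$. Let $A=\{a:u_a>2/L\}$.
\end{itemize}
Tokens are spent only for actions in $A$. In both cases $q_a\ge1/\ell_a$, so recording is feasible and unbiased.

Fix a reward vector $r\in[0,1]^K$. For $a\notin A$ we have $d_a/\ell_a\le v_a$, and also $v_a=2/L$ if $\sigma=1$. For $a\in A$ we have $\max\{2,d_a\}\ge\ell_au_a>\ell_av_a\ge2$, so $d_a>\ell_av_a$. As $r_a/\ell_a\le\lambda_{\ell_a}$, this gives $(r_a/\ell_a-\lambda_{\ell_a})d_a\le v_ar_a-2v_a+4/L$. Summing over actions, we obtain in place of Lemma~\ref{lem:rule}
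\[
\sum_a\frac{r_ad_a}{\ell_a}-\sum_{a\in A}\lambda_{\ell_a}d_a+2\sigma\le\sum_av_ar_a .
\]
The error estimates behind~\eqref{eq:step} are two-sided and unchanged. So in expectation, the total change in $\Rel$ outside restockings is at most $(1+\gamma)\cdot\text{reward}-2W+1$.

The inequality $e^y-1\le2y/(2-y)$ on $[0,1]$ gives $\lambda_\ell(e^{\ell/L}-1)\le2/L$. Repeat the proof of Lemma~\ref{lem:fresh} with the opposite sign in the exponent. It shows that a new bin has value at most $L\ln N$ plus twice the growth of $W$, and that the first bin has value at most $L\ln N+2B\Lambda$. At the end, $\E\,\Rel_{\rm end}\ge\alpha\,\E[R^*]$ by unbiasedness. Therefore
\[
(1+\gamma)\,\E[\text{reward}]\ge\alpha\,\E[R^*]-2B\Lambda-(T/B+2)L\ln N-1 .
\]
Choose $L$ and $B$ as in Theorem~\ref{thm:main} with $\beta=1$. The implementation of Section~\ref{sec:eff} applies unchanged.
\end{proof}

\end{document}
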